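# F-SMART: Accelerated Bregman First-Order Algorithms for Problems with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, first-order methods cannot in general beat the rate $O(k^{-1})$ for convex functions that are smooth relative to the Shannon entropy. We show that sparsity removes this obstruction. For every such function on the simplex, a multiplicative momentum method comes within $O(s/k^2)$ of the value of any $s$-sparse point, up to factors logarithmic in $k$, the dimension and the initial gradient. Neither $s$ nor a Lipschitz constant of the gradient is needed. The bound extends to compressible points, and in that form it is optimal up to logarithms among deterministic methods in high dimension. We also decide, on the nonnegative orthant, the conjecture of Petra, Schnörr, Becker and Lenzen about their two accelerated versions of SMART. F-SMART 2 minimizes $KL(Ax,b)$ at the rate $O(k^{-2})$ on every instance, with an instance-dependent constant, and satisfies an explicit sparsity-dependent bound. F-SMART 1 diverges on a $2\times2$ instance from a suitable positive starting point.

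**Key words:** multiplicative algebraic reconstruction, relative smoothness, acceleration, compressed sensing, convergence rates

## 1 Introduction

**Overview.** Petra, Schnörr, Becker and Lenzen [15] proposed to recover sparse nonnegative vectors by minimizing

$$f(x)=KL(Ax,b),\qquad x\in\mathbb R^n_+ . \tag{1}$$

Here $b>0$, and $A\ge0$ has unit column sums and no zero row. The gradient of $f$ is not Lipschitz continuous. They proved the rate $O(k^{-1})$ for the Simultaneous Multiplicative Algebraic Reconstruction Technique (SMART) from the inequality

$$0\le B_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le KL(x,y), \tag{2}$$

now called smoothness relative to the entropy [3, 13]. They also specified two momentum schemes, F-SMART 1 and F-SMART 2, and conjectured the rate $O(k^{-2})$ on the basis of experiments.

Later work has shown the following.

1. Relative smoothness alone does not permit acceleration. This was proved for general kernels in [10], and for the entropy on a high-dimensional simplex by Aguirre and Ostrovskii [1].
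2. F-SMART 1 is the accelerated Bregman proximal gradient method of [11] with exponent two, which performs well in experiments. For adaptive versions, rates of order $k^{-2}$ involve gains that are known only after the run [11, 16]. See also the comparison in [12].
3. The a priori $O(k^{-2})$ bounds in [2, 4, 5, 17] require a Lipschitz gradient.
4. Packing and covering linear programs admit accelerated algorithms independent of the matrix width [8]. That result concerns nonnegative matrices and not the class (2).

The lower bounds leave open the case that motivated [15], in which the solution is sparse. This case is the subject of the present paper.

**Contribution and Organization.** In Section 2 we introduce C(ontracted)-SMART, a variant of F-SMART 2. For every $f$ satisfying (2) on the simplex, it achieves

$$f(x^k)-f(u)=O\Big(\frac{s\,\Lambda^2}{k^2}+\frac{\sigma_s(u)\,\Lambda}{k}\Big)$$

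simultaneously for all feasible $u$ and all $s$ (Theorem 1). Here $\sigma_s(u)$ is the $\ell_1$-error of best $s$-term approximation and $\Lambda$ is a logarithm. Each iteration evaluates one gradient.

Section 3 treats F-SMART 2 itself on $\mathbb R^n_+$. For a class of objectives containing (1), Theorem 2 gives a similar bound, with $s$ replaced by the ratio of $\|x^*\|_1$ to the smallest positive entry of a minimizer $x^*$. Theorem 3 removes the logarithms for each fixed instance of (1), which proves the conjecture for this algorithm.

Section 4 contains a lower bound matching Theorem 1 up to logarithms, and a counterexample to the conjecture for F-SMART 1. The box-constrained versions of F-SMART 1 and 2 are not treated.

**Notation.** Throughout, $\|\cdot\|$ is the $\ell_1$-norm, $\Delta_n$ is the probability simplex, and $t_+=\max\{t,0\}$. Products, quotients, functions and inequalities of vectors are componentwise. We put $KL(x,y)=\sum_j(x_j\log(x_j/y_j)-x_j+y_j)$. The sum of all but the $s$ largest entries of $u\ge0$ is $\sigma_s(u)$.

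Given $a_0\in[0,1]$, define $a_k\ge1$ and $\theta_k$ for $k\ge1$ by

$$a_k^2-a_k=a_{k-1}^2,\qquad \theta_k=1/a_k .$$

This is condition (29) of [15] with equality. We use without comment that

$$a_{k-1}+\tfrac12\le a_k\le a_{k-1}+1,\qquad \tfrac{k+1}2\le a_k\le k+a_0,\qquad a_k^2(1-\theta_k)=a_{k-1}^2 .$$

## 2 C-SMART

### 2.1 Motivation: The F-SMART Iterations

Let $a_0=0$, so that $\theta_1=1$. On $\mathbb R^n_+$, **F-SMART 1** [15, (28)] starts from $x^0=z^0>0$. After a shift of the index it reads

$$\begin{aligned} y^{k-1}&=(1-\theta_k)x^{k-1}+\theta_kz^{k-1},\\ z^k&=z^{k-1}\exp\big(-a_k\nabla f(y^{k-1})/c\big),\\ x^k&=(1-\theta_k)x^{k-1}+\theta_kz^k . \end{aligned} \tag{3}$$

The value used in [15] is $c=1$, and larger $c$ gives shorter steps. **F-SMART 2** [15, (30)] starts from $x^0=v^0=y^0>0$ and reads

$$x^k=y^{k-1}\exp\big(-\nabla f(y^{k-1})\big), \tag{4a}$$

$$v^k=a_k\big(x^k-(1-\theta_k)x^{k-1}\big)_+, \tag{4b}$$

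$$y^k=(1-\theta_{k+1})x^k+\theta_{k+1}v^k . \tag{4c}$$

Step (4a) minimizes $\langle\nabla f(y^{k-1}),x\rangle+KL(x,y^{k-1})$ over $\mathbb R^n_+$.

The usual energy estimate for (4) fails when a coordinate in the support of the solution grows quickly. If coordinates can shrink only slowly, each of them has a logarithmic budget for growth. A sparse solution then allows few failures. The next method enforces slow shrinking.

### 2.2 A Contracted Nonlinear Gradient Method

Let $X\subset\Delta_n$ and $a_0>0$, and let $x^0=v^0=y^0\in X$ be positive. **C-SMART** replaces (4a) by

$$x^k=\operatorname*{argmin}_{x\in(1-\theta_k)x^{k-1}+\theta_kX}\ \langle\nabla f(y^{k-1}),x\rangle+KL(x,y^{k-1}) \tag{5}$$

and retains (4b) and (4c). Then $x^k,v^k,y^k\in X$, the vectors $x^k,y^k$ are positive, and the positive part in (4b) has no effect.

Contracted feasible sets also appear in [9]. With the squared Euclidean distance in place of $KL$, the method is the Euclidean case of [2, 17].

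### 2.3 Convergence Rates

**Assumption A:**

(a) $X\subset\mathbb R^n_+$ is closed, convex and contains a positive vector.

(b) $f$ is convex on $X$ and differentiable at its positive points, and (2) holds for all $x,y\in X$ with $y>0$.

A constant in front of $KL$ in (2) can be absorbed by rescaling $f$.

The following quantities serve both for C-SMART and for F-SMART 2, where $X=\mathbb R^n_+$. Fix $u\in X$. The *energy* is

$$E_k=a_k^2\big(f(x^k)-f(u)+KL(x^k,y^k)\big).$$

We measure momentum by

$$q^k=\log\frac{y^k}{(1-\theta_{k+1})x^k}\ge0,\qquad U_k=a_{k+1}\langle u,q^k\rangle,\qquad W_k=\|v^k\| .$$

When $\theta_k<1$, we measure growth and fast shrinking by

$$\ell^k=\log\frac{a_k^2x^k}{a_{k-1}^2x^{k-1}},\qquad Z_k=a_k\big\|\big((1-\theta_k)x^{k-1}-x^k\big)_+\big\|,\qquad N_k=\frac{Z_k^2}{2\|x^{k-1}\|}.$$

The first lemma concerns only (4b) and (4c). It is proved in the Appendix.

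**Lemma 1.** *If $\theta_k<1$, then*

$$a_{k-1}^2KL(x^{k-1},x^k)\ge\big(a_k^2+\tfrac12a_k\big)KL(x^k,y^k)+Z_k+N_k, \tag{6}$$

$$\frac{\ell^k_+}{1+2\ell^k_+}\le q^k\le\frac{a_k\,\ell^k_+}{a_{k+1}-1},\qquad a_k\ell^k-a_{k+1}q^k\le2a_{k+1}q^k\ell^k_+ . \tag{7}$$

The second lemma gives entropic counterparts of the two energy inequalities known for FISTA [4, 6].

**Lemma 2.** *Let Assumption A hold and let $\theta_k<1$. Put $\Gamma_k=a_k\big(\frac12KL(x^k,y^k)+B_f(u,y^{k-1})\big)\ge0$. Then*

$$E_k-E_{k-1}+N_k\le\theta_kE_k, \tag{8}$$

$$E_k-E_{k-1}+\Gamma_k\le a_k\langle u,\ell^k\rangle-U_{k-1}+W_{k-1}-W_k . \tag{9}$$

*Proof.* Write $y=y^{k-1}$. By (2), the optimality of $x^k$ and the three-point identity [7], every $w$ that is feasible in step $k$ satisfies

$$f(x^k)\le f(y)+\langle\nabla f(y),w-y\rangle+KL(w,y)-KL(w,x^k). \tag{10}$$

In both algorithms, $x^{k-1}$ and $(1-\theta_k)x^{k-1}+\theta_ku$ are feasible.

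Take $w=x^{k-1}$, use convexity and multiply by $a_{k-1}^2$. With (6) this gives $(1-\theta_k)E_k+N_k\le E_{k-1}$, which is (8).

Now take $w=(1-\theta_k)x^{k-1}+\theta_ku$ and multiply by $a_k^2$. The right side of (10) is affine in $w$, so

$$a_k^2\big(f(x^k)-f(u)\big)+a_{k-1}^2KL(x^{k-1},x^k)+a_kB_f(u,y)\le E_{k-1}+a_k\big(KL(u,y)-KL(u,x^k)\big).$$

We have $\log(x^k/y)=\ell^k-q^{k-1}$ and $a_k(\|y\|-\|x^k\|)=W_{k-1}-W_k+Z_k$. The last term therefore equals

$$a_k\langle u,\ell^k\rangle-U_{k-1}+W_{k-1}-W_k+Z_k .$$

Inserting (6) cancels $Z_k$ and yields (9). □

The main result follows by using (9) when the momentum is small and (8) when it is large.

**Theorem 1.** *Let Assumption A hold with $X\subset\Delta_n$. Run C-SMART with $a_0=(1+G)^{-1/2}$, where $G=\max_j\nabla_jf(x^0)-\min_j\nabla_jf(x^0)$, and put*

$$\Lambda_k=\log\frac{(1+G)(k+1)^2}{\min_jx^0_j}.$$

*Then for all $u\in X$, $1\le s\le n$ and $k\ge1$,*

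$$f(x^k)-f(u)\le\frac{152\,s\,\Lambda_k^2}{k^2}+\frac{4\,\sigma_s(u)\,\Lambda_k}{k}. \tag{11}$$

*Proof.* Fix a final index $K$ and write $\Lambda=\Lambda_K\ge1$. For C-SMART we have $W_k=1$ and $\ell^k\ge0$. Telescoping gives

$$\sum_{k=1}^K\ell^k_j=\log\frac{a_K^2x^K_j}{a_0^2x^0_j}\le\Lambda\qquad\text{for every }j. \tag{12}$$

Moreover, $E_0\le a_0^2\langle\nabla f(x^0),x^0-u\rangle\le1$.

Let $I$ index $s$ largest entries of $u$, and set

$$T=6\Lambda,\qquad \Omega_k=\min\{U_k,T\},\qquad \bar E=\max\{0,E_1,\dots,E_K\}.$$

*Steps with $U_k\le T$.* The right side of (9) equals

$$U_k-U_{k-1}+\langle u,a_k\ell^k-a_{k+1}q^k\rangle .$$

Here $U_k-U_{k-1}\le\Omega_k-\Omega_{k-1}$. For $j\in I$ we use (7) and $a_{k+1}u_jq^k_j\le U_k\le T$. For $j\notin I$ we drop $q^k_j$. This gives

$$E_k-E_{k-1}\le\Omega_k-\Omega_{k-1}+2T\sum_{j\in I}\ell^k_j+a_K\sum_{j\notin I}u_j\ell^k_j .$$

*Steps with $U_k>T$.* Now $\Omega_k=T\ge\Omega_{k-1}$, and (8) gives

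$$E_k-E_{k-1}\le\Omega_k-\Omega_{k-1}+\theta_k\bar E .$$

By (7), $\theta_kU_k\le\frac{a_{k+1}}{a_{k+1}-1}\langle u,\ell^k\rangle\le3\langle u,\ell^k\rangle$. By (12), the sum of $\theta_k$ over these steps is at most $3\Lambda/T=\frac12$.

Summing up to any index $k\le K$ and using (12), we obtain

$$\bar E\le1+T+2Ts\Lambda+a_K\sigma_s(u)\Lambda+\tfrac12\bar E .$$

Hence $\bar E\le38s\Lambda^2+2a_K\sigma_s(u)\Lambda$. Division by $a_K^2$, with $a_K\ge K/2$, proves (11). □

### 2.4 Application: Multiplicative Updates

For $X=\Delta_n$, step (5) is

$$x^k=\max\big\{(1-\theta_k)x^{k-1},\ \lambda\,y^{k-1}\exp(-\nabla f(y^{k-1}))\big\},$$

where $\lambda>0$ normalizes the sum and is found by sorting. Suppose that $x^0$ is uniform and $f$ has an $s$-sparse minimizer. Then accuracy $\varepsilon$ takes $O(\sqrt{s/\varepsilon})$ iterations, up to a logarithm. The guarantee of [15] is $O(\varepsilon^{-1}\log n)$ iterations.

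Two other feasible sets reduce to Theorem 1.

- For $\{x\ge0:\|x\|\le R\}$, append a slack coordinate and divide both $x$ and $f$ by $R$. This adds at most one to the sparsity.
- For $[0,1]^n$ with the Fermi-Dirac entropy of [15], use the variables $(x,1-x)/n$ and the objective $f/n$. With $s=2n$ we obtain the rate $O(n^2\Lambda_k^2/k^2)$.

## 3 F-SMART 2: The Conjectured Rate

We now analyze (4) without modification, with $a_0=0$.

**Assumption B:** Assumption A holds with $X=\mathbb R^n_+$, the minimum $f^*$ is attained, and

$$f(tx)-f(0)=t\big(f(x)-f(0)\big)+\|x\|\,t\log t\qquad(x\ge0,\ t>0). \tag{13}$$

The objective (1) satisfies Assumption B. It is coercive, and (13) follows from $\|Ax\|=\|x\|$. Furthermore, $B_f(x,y)=KL(Ax,Ay)\le KL(x,y)$ by [15, Prop. 2].

From now on $u$ is a minimizer, so $E_k\ge0$. By (13), $u\ne0$. Differentiating (13) at $t=1$ shows that all minimizers have the norm $R=f(0)-f^*$, and that

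$$\langle\nabla f(y),y\rangle=f(y)-f^*+\|y\|-R\qquad(y>0). \tag{14}$$

Let $\delta$ be the smallest positive entry of $u$.

**Lemma 3.** *Under Assumption B, F-SMART 2 satisfies*

$$f(x^k)-f^*+\|x^k\|\le R\quad(k\ge1),\qquad W_k\le Z_k+R+3\theta_{k-2}E_{k-2}\quad(k\ge3). \tag{15}$$

*Moreover, for $1\le J\le K$,*

$$\theta_K(E_K+W_K)+\sum_{k=J}^{K-1}\theta_{k+1}U_k\le\theta_J(E_J+W_J)+2R\log\frac{a_K}{a_J}+KL(u,x^J)+R. \tag{16}$$

*Proof.* Let $y=y^{k-1}$. By (4a) and (14), the minimum over $x$ of

$$f(y)+\langle\nabla f(y),x-y\rangle+KL(x,y)$$

equals $f^*+R-\|x^k\|$. It is at least $f(x^k)$, which gives the first claim. Evaluating at $x^{k-1}$ gives $R-\|x^k\|\le\theta_{k-1}^2E_{k-1}$ for $k\ge2$. Therefore

$$W_k-Z_k=a_k\|x^k\|-(a_k-1)\|x^{k-1}\|\le R+a_k\theta_{k-2}^2E_{k-2}.$$

Since $a_k\le3a_{k-2}$, the second claim follows.

Multiply (9) by $\theta_k$ and sum over $J<k\le K$. As $\theta_k$ decreases and $E_k+W_k\ge0$, the left side of (16) is at most

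$$\theta_J(E_J+W_J)+2R\log(a_K/a_J)+\langle u,\log(x^K/x^J)\rangle .$$

The last term equals $KL(u,x^J)-KL(u,x^K)+\|x^K\|-\|x^J\|$, which is at most $KL(u,x^J)+R$. □

Estimate (16) takes the place of the growth budget (12). Steps with fast shrinking form a third case, in which the term $N_k$ pays for the loss.

**Lemma 4.** *Let $2\le J<K$, $B\ge R$, $T\ge8B$ and $a_J\ge12T/\delta$. Suppose that*

$$\theta_kE_k\le B\quad(J-1\le k\le K),\qquad\sum_{k=J+1}^K\theta_{k+1}U_k\le B .$$

*Then, with $\Gamma'_k=\min\{\Gamma_k,\frac12\theta_kE_k\}$,*

$$E_K+\sum_{k=J+1}^K\Gamma'_k\le E_J+W_J+T+\frac{12TB}{\delta}+\frac{3B}{T}\max_{J<k\le K}E_k . \tag{17}$$

*Proof.* Put $\Omega_k=\min\{U_k-W_k,T\}$, so that $-W_k\le\Omega_k\le T$. For $J<k\le K$ we have $W_k\le Z_k+4B$ by (15). We estimate

$$D_k=E_k-E_{k-1}+\Gamma_k'-(\Omega_k-\Omega_{k-1}).$$

(i) *$Z_k>T$.* Then $N_k\ge Z_k^2/(2R)\ge4Z_k$ and $\Omega_k-\Omega_{k-1}\ge-W_k-T\ge-3Z_k$. By (8), $D_k\le\frac32B-Z_k\le0$.

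(ii) *$Z_k\le T$ and $U_k-W_k>T$.* Then $\Omega_k\ge\Omega_{k-1}$, so (8) gives $D_k\le\frac32\theta_kE_k$. Since $U_k>T$ and $\theta_k\le2\theta_{k+1}$, the sum of $\theta_k$ over these steps is at most $2B/T$.

(iii) *$Z_k\le T$ and $U_k-W_k\le T$.* Then $U_k\le3T$. On the support of $u$ we get $q^k_j\le3T\theta_{k+1}/\delta\le\frac14$, and hence $(\ell^k_j)_+\le2q^k_j$ by (7). Now (9) and (7) give

$$D_k\le\langle u,a_k\ell^k-a_{k+1}q^k\rangle\le4a_{k+1}\langle u,(q^k)^2\rangle\le\frac{12T}{\delta}\,\theta_{k+1}U_k .$$

Summation proves (17). □

**Theorem 2.** *Let Assumption B hold and let $x^*$ be any minimizer. Put*

$$R=\|x^*\|,\qquad\kappa=\frac{R}{\min\{x^*_j:x^*_j>0\}},\qquad\Lambda_k=2+2\log(k+1)+\frac{KL(x^*,x^0)}{R}.$$

*Then F-SMART 2 satisfies, for all $k\ge1$,*

$$f(x^k)-f^*\le R\,\min\Big\{\frac{2\Lambda_k}{k},\ \frac{1300\,\kappa\,\Lambda_k^2}{k^2}\Big\}. \tag{18}$$

*Proof.* Fix $K$, and let $u=x^*$ and $B=R\Lambda_K$. Since $x^1=v^1=y^1$, (15) gives $E_1+W_1\le R$. Inequality (10) for the first step, with $w=u$, gives $KL(u,x^1)\le KL(u,x^0)$. Thus (16), started at index $1$, yields

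$$\theta_k(E_k+W_k)\le B\quad(1\le k\le K),\qquad\sum_{k=1}^K\theta_{k+1}U_k\le B .$$

This proves the first bound in (18).

Let $T=8B$, and let $J$ be the first index with $a_J\ge96B/\delta$. Then $J\ge2$ and $a_J\le97B/\delta$. If $K\le J$, we have $E_K\le a_KB\le97B^2/\delta$.

Otherwise apply Lemma 4 with each final index in $(J,K]$. For $\bar E=\max_{J<k\le K}E_k$ it gives

$$\bar E\le(97+8+96)B^2/\delta+\tfrac38\bar E .$$

In both cases $E_K\le322B^2/\delta=322\,\kappa R\Lambda_K^2$. Divide by $a_K^2\ge K^2/4$. □

*Remark 1.* By (13), rescaling $x^0$ does not change the later iterates. For a constant vector $x^0$, the term $KL(x^*,x^0)/R$ may therefore be replaced by $\log n$. If $x^*$ is binary and $s$-sparse, then $\kappa=s$. For (1), the bound depends on $A$ and $b$ only through $x^*$.

The logarithms disappear for each fixed instance of (1).

**Theorem 3.** *For every instance of (1) and every $x^0>0$, there is a constant $C=C(A,b,x^0)$ such that F-SMART 2 satisfies $f(x^k)-f^*\le C/k^2$ for all $k\ge1$. The system $Ax=b$ may be inconsistent, and the minimizer need not be unique.*

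*Proof.* By strict convexity, $b^*=Au$ is the same for all minimizers $u$. It is positive, because $t\log t$ has slope $-\infty$ at zero. The minimizers form the polytope $X^*=\{x\ge0:Ax=b^*\}$. Their common gradient $g^*$ satisfies $g^*\ge0$ and $\langle g^*,u\rangle=0$. Neither $E_k$ nor $\Gamma_k$ depends on the choice of $u\in X^*$.

The proof of Theorem 2 gives $E_k=O(\log^2k)$, and the iterates are bounded. Hence $\operatorname{dist}(x^k,X^*)\to0$, $y^k-x^k\to0$ and $Ay^k\to b^*$.

(a) *A lower bound for $\Gamma'_k$.* Let $g^*_j>0$ and $\rho_k=x^k_j/x^{k-1}_j$. By (4b) and (4c),

$$y^k_j/x^k_j\le1+(1-1/\rho_k)_+\le\max\{1,\rho_k\}.$$

So $\rho_{k+1}\le e^{-g_j^*/2}\max\{1,\rho_k\}$ for large $k$. Thus $x^k_j$ and $y^k_j$ eventually decay geometrically, and the numbers $\varepsilon_k=\frac12a_k\langle g^*,y^{k-1}\rangle$ are summable.

For large $k$ and $y=y^{k-1}$,

$$B_f(u,y)=KL(b^*,Ay)\ge\tfrac12KL(Ay,b^*)=\tfrac12\big(f(y)-f^*-\langle g^*,y\rangle\big).$$

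Since $f(x^k)\le f(y)$, it follows that $\Gamma'_k\ge\frac12\theta_kE_k-\varepsilon_k$.

(b) *A minimizer for each window.* Let $X^*$ have $\nu$ vertices. Every point of $X^*$ dominates $u/\nu$ for some vertex $u$. For each large $J$, we may thus choose a vertex $u$ with $x^J\ge u/(2\nu)$. Then $KL(u,x^J)\le R\log(2\nu)$.

By (8), $N_J\le E_{J-1}$. So (15) gives, for large $J$,

$$W_J\le\sqrt{2RE_{J-1}}+4R. \tag{19}$$

In particular, $\theta_J(E_J+W_J)\to0$. Also $a_{2J+1}\le3a_J$, and $\delta$ takes only finitely many values on the vertices. By (16), the hypotheses of Lemma 4 therefore hold for all large $J$, with

$$K=2J,\qquad B=R\big(5+\log(2\nu)\big),\qquad T=2000B .$$

(c) *A contraction.* By (8), $E_k/a_k^2$ is nonincreasing. Hence $E_{2J}/9\le E_k\le9E_J$ for $J\le k\le2J$. Moreover, $\sum_{k=J+1}^{2J}\theta_k\ge\frac12$. Put $e_m=E_{2^m}$. Then (17), (19) and part (a) give, for large $m$,

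$$\big(1+\tfrac1{36}\big)e_{m+1}\le\big(1+\tfrac{27}{2000}\big)e_m+\sqrt{18R\,e_{m-1}}+C',$$

with $C'$ independent of $m$. Since $\frac{27}{2000}<\frac1{36}$, the sequence $(e_m)$ is bounded. So is $(E_k)$. □

## 4 Counterexamples and Discussion

**Test Case 1: the dependence on sparsity.** The $\Omega(1/k)$ lower bound for the class (2) is due to [1]. We need a version that also describes the minimizer, so we give a proof. It uses the classical resisting oracle [14] with an entropic smoothing, and no novelty is claimed for this mechanism.

**Proposition 1.** *Let $K\ge2$, $0<\tau\le1$ and $n\ge9K^2/\tau$. Consider a deterministic method that evaluates $f$ and $\nabla f$ at $K-1$ positive points of $\Delta_n$ and returns $\hat x\in\Delta_n$. There is a function $f$ satisfying Assumption A on $\Delta_n$, with gradient entries in $[-\log2,0]$, and a $K$-sparse minimizer $u$, such that*

$$\sigma_1(u)\le\tau,\qquad f(\hat x)-f(u)\ge\frac{\tau}{4K}.$$

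*Proof.* Put $\varepsilon=\tau/(4K(K+1))$. For distinct indices $j_1,\dots,j_K$, let $f(x)=\max_\lambda\Phi(x,\lambda)$, where $\lambda=(\lambda_0,\dots,\lambda_K)\in\Delta_{K+1}$ and

$$\Phi(x,\lambda)=\sum_{i=1}^K\Big(x_{j_i}\log\big(1-\tfrac{\lambda_i}2\big)-i\varepsilon\lambda_i\Big)-\frac{\tau\lambda_0}{2K}.$$

This function is convex. At $y>0$ the maximizer $\lambda$ is unique, so $\Phi(\cdot,\lambda)$ is the linearization of $f$ at $y$. Apply the scalar inequality $x\log t\le KL(x,y)+y(t-1)$ in coordinate $j_i$, with $t=(2-\lambda_i')/(2-\lambda_i)$. For every $\lambda'\in\Delta_{K+1}$ this gives

$$\Phi(x,\lambda')-\Phi(x,\lambda)\le KL(x,y)+\langle\nabla_\lambda\Phi(y,\lambda),\lambda'-\lambda\rangle\le KL(x,y).$$

Thus (2) holds.

Let $y^1,\dots,y^{K-1}$ be the queries and $y^K=\hat x$. Given $y^t$, choose $j_t$ as an unused index with the smallest entry. Then $y^t_{j_t}\le1/(n-K+1)<\varepsilon$. For $i>t$ and all $\lambda$,

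$$\partial_{\lambda_i}\Phi(y^t,\lambda)\le-(t+1)\varepsilon<\partial_{\lambda_t}\Phi(y^t,\lambda).$$

Hence the maximizer at $y^t$ has $\lambda_i=0$ for $i>t$. The answer to query $t$ does not depend on the later indices, so the construction is consistent.

The choice $\lambda_K=1$ gives $f(\hat x)\ge-(K+1)\varepsilon=-\tau/(4K)$. The choice $\lambda_0=1$ gives $f\ge-\tau/(2K)$ everywhere. Let $u$ have mass $\tau/K$ at each $j_i$ and additional mass $1-\tau$ at $j_1$. Since $\log(1-\lambda_i/2)\le-\lambda_i/2$, we have $f(u)=-\tau/(2K)$. □

Take $1/K\le\tau\le1$, $n=\lceil9K^2/\tau\rceil$ and a uniform starting point. Theorem 1 with $s=1$ bounds the error on these functions by $O(\tau K^{-1}\log^2K)$. Thus (11) is sharp up to logarithms at every error level between $K^{-2}$ and $K^{-1}$.

The case $\tau=1$, $s=K$ shows that the factor $s$ in (11) cannot be replaced by a smaller power of $s$. We do not claim that $s/k^2$ is optimal for exactly sparse minimizers when $k\gg s$.

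**Test Case 2: divergence of F-SMART 1.** In (3), the large factor $a_k$ stands in the exponent. A coordinate that returns from a very small value can therefore overshoot by an exponential factor, and this can recur indefinitely.

**Theorem 4.** *Let $c\ge1$, and choose $0<\alpha\le\frac18$ with $c/\alpha\notin\{a_1,a_2,\dots\}$. Consider (1) with*

$$A=\begin{pmatrix}1-\alpha&1\\ \alpha&0\end{pmatrix},\qquad b=\begin{pmatrix}1-\alpha\\ \alpha\end{pmatrix},$$

*whose unique solution is $(1,0)$. There is $p>0$ such that F-SMART 1, started at $x^0=(p,1)$, satisfies $\limsup_kf(x^k)=\infty$.*

*Proof.* With $\omega=x_1+x_2/(1-\alpha)$, we have

$$\nabla f(x)=\big((1-\alpha)\log\omega+\alpha\log x_1,\ \log\omega\big).$$

This gradient is nondecreasing in $x$. For $x_1\ge1$, its entries lie between $\frac12\log\|x\|$ and $\log(2\|x\|)$. Put $S^k=a_k^2x^k$. Then (3) becomes

$$S^k=S^{k-1}+a_kz^k,\qquad c\log\frac{z^k}{z^{k-1}}=a_k\big(\log a_k^2-\nabla f(S^{k-1}+a_kz^{k-1})\big). \tag{20}$$

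Call $K$ a *peak of level $L$* if

$$a_K\ge8c,\qquad S^K_1\ge1,\qquad\|z^K\|\ge1,\qquad L=\log\|S^K\|\ge\max\{16\log K,\,L_*\}.$$

Here $L_*$ is a sufficiently large constant depending only on $c$. Call step $k$ *quiet* if $\|z^k\|\le k^{-4}$.

*Behavior after a peak.* Let $K$ be a peak of level $L$, and let $\gamma=\nabla f(S^K)$. The gradient in (20) is at least $\gamma$ in all steps after $K$. In step $K+1$ it is at most $L+2$, since its argument has norm at most $3\|S^K\|$.

If steps $K+1,\dots,k$ are quiet, this gradient is at most $\gamma+\frac14\le L+2$ in steps $K+2,\dots,k+1$. Indeed, $K\ge8$, so its argument differs from $S^K$ by at most $\sum_{i>K}3i^{-3}<\frac18$ in norm.

We claim the following for $k>K$.

(a) If $\log a_k^2\le L/4$, then $\|z^k\|<k^{-4}$.

(b) If $\log a_k^2\ge L+3$, then one of the steps $K+1,\dots,k$ is not quiet.

(c) If steps $K+1,\dots,k$ are quiet and $\|z^k\|=k^{-4}$, then $\log\|z^{k+1}\|\ge a_{k+1}/(4c)$.

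For (a), we have $\gamma\ge L/2$, so each step up to $k$ lowers $\log\|z\|$ by at least $2L$. Hence $\|z^k\|\le e^{-L}$, whereas $k\le2e^{L/8}$.

For (b), suppose that all these steps are quiet. Since $a_i=a_i^2-a_{i-1}^2$, comparison with $\int\log t\,dt$ gives

$$\sum_{i=K+1}^ka_i(\log a_i^2-L-2)\ge(a_k^2-a_K^2)(\log a_k^2-L-3)\ge0 .$$

By (20), $\|z^k\|\ge\|z^K\|\ge1$, a contradiction.

For (c), part (a) gives $a_k^2>e^{L/4}$, while $a_K^2\le e^{L/8}$. The expression

$$a_k^{-2}\sum_{i=K+1}^ka_i\log(a_k^2/a_i^2)$$

is a Riemann sum for $\log(1/t)$ on $[a_K^2/a_k^2,1]$ with mesh $1/a_k$. It exceeds $0.9$ if $L_*$ is large. Choose $j$ with $z^k_j\ge k^{-4}/2$. If $\log a_k^2-\gamma_j\le\frac34$, then (20) would give

$$z^k_j\le\exp(L-0.15\,a_k^2/c)<k^{-4}/2 .$$

Hence $\log a_k^2-\gamma_j>\frac34$. By (20), $z^{k+1}_j\ge\frac12k^{-4}e^{a_{k+1}/(2c)}$, which proves (c).

*Nested intervals.* Each iterate depends continuously on $p$. Call a compact interval of positive parameters *$(K,L)$-admissible* if $K$ is a peak throughout it, with level in $[L,8L]$, and the levels at its endpoints are $L$ and $8L$.

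We first show that such an interval exists. Let $K$ be the first index with $\alpha a_K>c$, so that $a_K\ge8c$. Put $\mu_k=\prod_{i\le k}(1-\alpha a_i/c)$. These numbers are positive and decreasing for $k<K$, and $\mu_K<0$. As $p\to0$, induction in (3) shows for $k\le K$ that

$$x^k_1,\ z^k_1=p^{\mu_k+o(1)},\qquad x^k_2,\ z^k_2=p^{o(1)} .$$

Thus $z_1^K\to\infty$, and continuity provides a $(K,L)$-admissible interval for every sufficiently large $L$.

Now take a $(K,L)$-admissible interval, with level $8L$ at the endpoint $p_0$ and level $L$ at the endpoint $p_1$. Let $K'$ be the largest index with $a_{K'}\le e^L$. The continuous function

$$p\mapsto\max_{K<i<K'}i^4\|z^i\|$$

is less than one at $p_0$ by (a), and greater than one at $p_1$ by (b). Let $p_*$ be the point nearest to $p_0$ at which it equals one.

By (c), the maximum at $p_*$ can be attained only for $i=K'-1$. Therefore, at $p_*$,

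$$\log\|S^{K'}\|\ge a_{K'}/(4c)\ge160L .$$

At $p_0$, part (a) gives $\log\|S^{K'}\|\le9L$. Choose a subinterval between $p_0$ and $p_*$ on which $\log\|S^{K'}\|$ runs from $20L$ to $160L$ and stays between these values.

On this subinterval $\|S^{K'-1}\|\le e^{8L}+1$, so $\|z^{K'}\|\ge1$. Also $S_1^{K'}\ge S_1^K\ge1$ and $16\log K'\le20L$. The subinterval is thus $(K',20L)$-admissible.

Repeating the construction gives nested compact intervals with a common point $p$. For this $p$ there are peaks of arbitrarily large level $L$, and at each of them $\|x^K\|\ge e^{7L/8}$. Since $f(x)\ge KL(\|x\|,1)$, the objective values are unbounded. □

Consequently, no choice of the constant $c\ge1$ makes F-SMART 1, that is, the method of [11] with exponent two and fixed gain, convergent for all instances of (1) and all positive starting points. The starting point above is specially chosen, so this is consistent with the experiments in [15]. On the same instance, Theorem 2 applies to F-SMART 2 with $\kappa=1$.

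## 5 Conclusion and Further Work

Smoothness relative to the entropy permits acceleration when the solution is sparse. The rate $s/k^2+\sigma_s/k$, up to logarithms, interpolates between the conjecture of [15] and the lower bound of [1]. Of the two schemes proposed in [15] for (1), F-SMART 2 has the conjectured rate and F-SMART 1 can diverge.

Three questions remain. The first is whether the logarithms in (11) are necessary. The second is whether F-SMART 2 satisfies a bound like (18) without the scaling identity (13). The third concerns the box-constrained versions of both F-SMART schemes.

## Appendix

**Proof of Lemma 1.** Write $a=a_k>1$, $\theta=1/a$ and $a'=a_{k+1}$, so that $a'(a'-1)=a^2$. Let $x,x',y'$ be corresponding entries of $x^{k-1},x^k,y^k$. Put $\xi=(1-\theta)x$ and $\zeta=a(\xi-x')_+$. We show that

$$a^2(1-\theta)KL(x,x')\ge a^2\big(1+\tfrac\theta2\big)KL(x',y')+\zeta+\frac{\zeta^2}{2x}. \tag{21}$$

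Summation over the coordinates and the Cauchy-Schwarz inequality then give (6).

*Case $x'\ge\xi$.* Put $d=1-x/x'\in[-\frac1{a-1},1)$ and $\beta=(a-1)/a'$. Then $y'=x'(1+\beta d)$. Hence $KL(x,x')=x'\psi(d)$ and $KL(x',y')=x'\chi(d)$, where

$$\psi(d)=(1-d)\log(1-d)+d,\qquad\chi(d)=\beta d-\log(1+\beta d).$$

Both functions vanish at zero. For $d\ge0$,

$$\chi'(d)=\frac{\beta^2d}{1+\beta d}\le(1-\theta)^2d\le(1-\theta)^2\psi'(d).$$

For $-\frac1{a-1}\le d<0$, both derivatives are negative, and

$$|\chi'(d)|\le\frac{\beta^2|d|}{1-1/a'}=(1-\theta)^2|d|,\qquad|\psi'(d)|\ge\frac{|d|}{1+|d|/2}\ge\frac{1-\theta}{1-\theta/2}\,|d| .$$

Integration from zero gives $\chi\le(1-\theta)(1-\frac\theta2)\psi$ in both ranges. Since $\zeta=0$, this implies (21).

*Case $x'<\xi$.* A direct computation gives

$$(1-\theta)\big(KL(x,x')-KL(x,\xi)\big)=\theta(\xi-x')+KL(\xi,x')\ge\frac1{a^2}\Big(\zeta+\frac{\zeta^2}{2x}\Big).$$

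Here $y'=(1-1/a')x'$, so $KL(x',y')$ is proportional to $x'$. It is therefore at most its value for $x'=\xi$. The first case, applied with $x'=\xi$, now yields (21).

It remains to prove (7). By (4b) and (4c), corresponding entries $q,\ell$ of $q^k,\ell^k$ satisfy

$$q=\log\Big(1+\frac{a}{a'-1}\big(1-e^{-\ell_+}\big)\Big).$$

This gives the upper bound for $q$. Since $a\ge a'-1$ and $e^{-t}\le1/(1+t)$ for $t\ge0$,

$$q\ge\log\frac{1+2\ell_+}{1+\ell_+}\ge\frac{\ell_+}{1+2\ell_+}.$$

Thus $\ell_+-q\le2q\ell_+$, and $a\ell-a'q\le a'(\ell_+-q)\le2a'q\ell_+$. □
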